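\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}

\title{Propagation Delays in Inertial Agents:\\ The Position Couplings That Stabilize Every Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When signals travel at a finite speed, the shape of a formation determines the delays between its agents.
We consider damped inertial agents that follow a virtual leader and exchange position errors.
Two agents at nominal distance $r$ interact with a continuous weight $\varphi(r)\ge0$ and a constant delay $r$, while each agent knows its own state without delay.
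We determine all nonzero laws $\varphi$ for which every formation is stable, whatever its shape, the number of agents, and their masses.
Such laws exist only if distance is Euclidean and the dimension is at most three.
They are exactly the laws $\varphi(r)=g(r)/r$ with a continuous, radial, positive definite function $g$ whose value at zero does not exceed the damping.
The geometric restriction and the $1/r$ singularity remain necessary for identical agents of one fixed mass.
For formations with a minimal distance in Euclidean dimension at most three and weights proportional to $r^{-\alpha}$, $\alpha>0$, one damping constant stabilizes all formations if and only if $\alpha\ge1$.
Finally, under a strict damping inequality, we obtain a disturbance gain independent of the number of agents, and convergence results, for nonlinear gradient networks with couplings of this type.
\end{abstract}

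\section{Introduction}

Swarms of robots, vehicles, and animals keep their shape by reacting to information that is already out of date.
For agents with inertia, such delays can turn an attracting interaction into a source of growing oscillations.
A central aim of the theory is therefore to find interactions that remain stable when the group grows or changes its shape.

For a single delay shared by all links, the master stability function \cite{PC,Flunkert,Boerner} separates the network from the agent dynamics.
Wang, Amann, Cao, Kurths, and Yanchuk \cite{Source} combined this reduction with the theory of absolute stability \cite{YWPT} and with the universality classes of \cite{WCKY}.
They obtained an explicit classification for inertial agents following a virtual leader.
In their model the desired formation cancels from the error equation.
This is no longer so if the delay is the travel time of a signal, because each pair of agents then has its own delay, prescribed by the formation.
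Distance-dependent delays have been studied for oscillator arrays and rings \cite{JKM,SSA}, and recently for inertial swarmalators \cite{Swarm} and for flocking \cite{HRC}.

The usual criteria for heterogeneous delays estimate the links one at a time.
Let $a_{ij}$ be the weights and $\tau_{ij}$ the delays, and let $m$, $h$, $k$ be the mass, damping, and leader gain.
Diagonal dominance (cf.\ \cite{MPA}) gives stability for all delays if
\begin{equation}\label{eq:old1}
\sum_j a_{ij}<\frac{h^2}{2m}+h\sqrt{\frac km}\qquad\text{for all }i .
\end{equation}
The theory of proportional plus damping control \cite{LS,NSB} gives criteria that do not involve the masses. Up to auxiliary weights, they have the form
\begin{equation}\label{eq:old2}
\sum_j a_{ij}\tau_{ij}<h\qquad\text{for all }i .
\end{equation}
Both criteria require more damping as the number of neighbors increases.
Neither uses the fact that the delays are the mutual distances of points in space.

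In this study, we ask which interaction laws stabilize \emph{all} formations with one fixed damping.
We answer this question for position coupling with continuous weights $a_{ij}=\varphi(r_{ij})\ge0$, where $r_{ij}$ is the nominal distance, the delay is $\tau_{ij}=r_{ij}$, and the masses are arbitrary.
Apart from $\varphi\equiv0$, the distance must be Euclidean, the dimension must be at most three, and $r\varphi(r)$ must be a radial positive definite function bounded by $h$ (Theorem~\ref{thm:main}).
These conditions are also sufficient.
For the law $\kappa/r$, for example, the condition is $h\ge\kappa$ for any number $N$ of agents, whereas \eqref{eq:old2} requires $h>(N-1)\kappa$.
On the other hand, every nonzero bounded law destabilizes some formation, however weak the law is, and this happens already for identical agents (Theorem~\ref{thm:identical}).

The geometry also matters when agents cannot come close to each other.
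Consider weights $\kappa r^{-\alpha}$, $\alpha>0$, and formations with a minimal distance in Euclidean $\R^d$, $d\le3$.
Criteria \eqref{eq:old1} and \eqref{eq:old2} can hold uniformly in the formation only for $\alpha>d$ and $\alpha>d+1$, respectively.
We show that the exact condition for a uniform damping constant to exist is $\alpha\ge1$ (Theorem~\ref{thm:separated}).

The stabilizing mechanism is known in scattering theory as radiation damping \cite{Foldy,Dicke}.
The closest rigorous results known to us concern Schr\"odinger operators with point interactions in $\R^3$, where positivity of the matrix $[\sin(\omega r_{ij})/r_{ij}]$ excludes real resonances \cite{GMZ,MS}.
The linear stability of the pure law $\kappa/r$ is essentially this fact, and our sufficiency proof builds on it.
The main new contributions are the converse statements, which show that no other position coupling works, together with the threshold $\alpha=1$ and a nonlinear version (Theorem~\ref{thm:nonlinear}).

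The paper has the following structure.
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:prelim} collects the tools.
Section~\ref{sec:identical} derives the necessary conditions for identical agents.
Section~\ref{sec:all} contains the classification, the threshold for separated formations, the nonlinear result, and a comparison with other protocols.
Section~\ref{sec:concl} concludes.

\section{The model of inertial agents with propagation delays}\label{sec:model}

Let $\|\cdot\|$ be a norm on $\R^d$ that measures the travel time of signals, so that the signal speed is one.
We call it \emph{Euclidean} if it comes from an inner product.
A \emph{formation} is a finite set of distinct points $s_1,\dots,s_N\in\R^d$, and we write $r_{ij}=\|s_i-s_j\|$.
An \emph{interaction law} is a continuous function $\varphi:(0,\infty)\to[0,\infty)$ that does not vanish identically.
Throughout,
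\[
g(r):=r\varphi(r).
\]

Agent $i$ has mass $m_i>0$ and position $R_i(t)$, and it obeys $m_i\ddot R_i=U_i$.
As in \cite{Source}, its target is $R_0(t)+s_i$, where $R_0$ is the trajectory of a virtual leader.
Each agent broadcasts its error $e_i=R_i-R_0-s_i$ and applies the force
\[
U_i=m_i\ddot R_0-ke_i-h\dot e_i-\sum_{j\ne i}\varphi(r_{ij})\bigl[e_i(t)-e_j(t-r_{ij})\bigr],
\]
with common gains $h,k>0$.
The weights and delays are fixed at their nominal values.
The errors then satisfy
\begin{equation}\label{eq:model}
m_i\ddot e_i+h\dot e_i+ke_i=\sum_{j\ne i}\varphi(r_{ij})\bigl[e_j(t-r_{ij})-e_i(t)\bigr].
\end{equation}
In contrast to \cite{Source}, only the received signal is delayed, and velocities are not transmitted.
Section~\ref{sec:other} discusses both choices.

The Cartesian components in \eqref{eq:model} decouple, so we regard $e_i$ as a scalar.
With $p_i(\mu)=m_i\mu^2+h\mu+k$, the characteristic matrix is
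\begin{equation}\label{eq:Delta}
\Delta_{ii}(\mu)=p_i(\mu)+\sum_{j\ne i}\varphi(r_{ij}),\qquad
\Delta_{ij}(\mu)=-\varphi(r_{ij})e^{-\mu r_{ij}}\quad(i\ne j).
\end{equation}
We also use \eqref{eq:Delta} with other real quadratic polynomials $p_i$, always with a positive leading coefficient.
Let $\Cp=\{\mu:\Re\mu>0\}$.

\begin{definition}
A formation is \textbf{stable} if all zeros of $\det\Delta$ have negative real part, and \textbf{unstable} if $\det\Delta$ has a zero in $\Cp$.
A polynomial $p$ is \textbf{admissible} for $\varphi$ if no formation with $p_i=p$ for all $i$ is unstable.
\end{definition}

Stability in this sense is equivalent to exponential stability of \eqref{eq:model}, see \cite{HVL}.

\section{Preliminaries}\label{sec:prelim}

We first recall some classical facts. We then prove two lemmas, one on a pair of agents and one on tight clusters.

\subsection{Positive definite functions}

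A function $g:[0,\infty)\to\R$ is \emph{positive definite on Euclidean $\R^d$} if the matrix $[g(|s_i-s_j|)]$ is positive semidefinite for all finite sets of points in $\R^d$.
Such a function satisfies $|g|\le g(0)$.
We write $\sinc x=(\sin x)/x$, with $\sinc0=1$, and use the following results.

\begin{enumerate}
\item[(F1)] (Schur) The entrywise product of positive semidefinite matrices is positive semidefinite. It is positive definite if one factor is positive definite and the other has a positive diagonal.
\item[(F2)] (Archimedes) If $\zeta$ is uniformly distributed on the unit sphere of $\R^3$ and $x\neq0$, then $|\zeta\cdot x|$ is uniformly distributed on $[0,|x|]$. We denote the average over $\zeta$ by $\langle\cdot\rangle$.
\item[(F3)] For distinct points in $\R^3$ and $\omega\ne0$, the matrix $[\sinc(\omega|s_i-s_j|)]$ is positive definite; see \cite[proof of Theorem~2.6]{MS} and \cite{GMZ}.
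\item[(F4)] The function $(1-r)_+^{\beta}$ is positive definite on $\R^d$ if and only if $\beta\ge(d+1)/2$ \cite{Askey,Golubov}.
\item[(F5)] A norm with $\|u+v\|^2+\|u-v\|^2\ge4$ for all unit vectors $u,v$ is Euclidean \cite{Sch52}.
\end{enumerate}

We also use Hurwitz's theorem: if analytic functions converge locally uniformly to a function that is not identically zero, then each zero of the limit is a limit of their zeros.
Determinants of the type \eqref{eq:Delta} are never identically zero, since the quadratic diagonal terms dominate for large real $\mu$.

\subsection{Two agents}

\begin{lemma}\label{lem:pair}
Let $p(\mu)=m\mu^2+h\mu+k$ with $m,h,k>0$.

\textnormal{(i)} If $p$ is admissible for $\varphi$, then $\limsup_{r\to0}g(r)\le h$.

\textnormal{(ii)} The polynomials $2^{-n}p$, $n\ge0$, cannot all be admissible for $\varphi$.
\end{lemma}

\begin{proof}
For two agents at distance $r$, the mode $(1,-1)$ gives the equation
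\begin{equation}\label{eq:pair}
p(\mu)+a\,(1+e^{-\mu r})=0,\qquad a=\varphi(r).
\end{equation}
We fix $r$ and regard $a>0$ as a parameter.
At a root $\mu=\ii\omega$ we have $p(\ii\omega)\ne0$, so near this root \eqref{eq:pair} reads $a=A(\mu):=-p(\mu)/(1+e^{-\mu r})$.
The zeros of $p$ lie in the open left half-plane, and hence
\[
\Re\frac{A'(\ii\omega)}{A(\ii\omega)}=\Re\frac{p'(\ii\omega)}{p(\ii\omega)}+\frac r2>0 .
\]
Thus every imaginary root is simple and moves into $\Cp$ as $a$ increases.
Roots with $\Re\mu\ge0$ satisfy $|p(\mu)|\le2a$, so none of them escapes to infinity.
Consequently, if \eqref{eq:pair} has an imaginary root for some $a=a_*>0$, it has a root in $\Cp$ for every $a>a_*$.

An imaginary root is obtained from any $\omega>\omega_0:=\sqrt{k/m}$ with $\sin(\omega r)>0$ and
\begin{equation}\label{eq:tan}
\tan\frac{\omega r}2=\frac{h\omega}{m\omega^2-k},\qquad\text{by setting}\quad a_*=\frac{h\omega}{\sin(\omega r)} .
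\end{equation}
By the intermediate value theorem, there is such an $\omega$ in each interval $(2j\pi/r,(2j+1)\pi/r)$ with $j$ large.
Choose $r$ with $\varphi(r)>0$.
Admissibility of $2^{-n}p$ requires $2^n\varphi(r)\le a_*$, which fails for large $n$.
This proves statement (ii).

For $r<\pi/\omega_0$, equation \eqref{eq:tan} also has a solution in $(\omega_0,\pi/r)$.
The inequality $\tan(\omega r/2)\ge\omega r/2$ gives $m\omega^2\le k+2h/r$, so $\omega r\to0$ as $r\to0$.
If $p$ is admissible, then $g(r)\le ra_*=h/\sinc(\omega r)\to h$.
This proves statement (i).
\end{proof}

\subsection{Clusters of agents}

The next lemma shows that $n$ agents placed close together act like one agent with the additional damping $(n-1)\gamma$, where $\gamma$ is the value of $g$ at short distances.

\begin{lemma}\label{lem:cluster}
Consider a formation $s_1,\dots,s_q$ with polynomials $p_1,\dots,p_q$, and integers $n_1,\dots,n_q\ge1$.
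Let $\varepsilon_l\downarrow0$ be a sequence such that $g(j\varepsilon_l)\to\gamma<\infty$ for $1\le j<\max_an_a$.
Define the $q\times q$ matrix $\Delta^{\mathrm{cl}}$ by
\begin{equation}\label{eq:cl}
\Delta^{\mathrm{cl}}_{aa}=p_a(\mu)+(n_a-1)\gamma\mu+\sum_{b\ne a}n_b\varphi(r_{ab}),\qquad
\Delta^{\mathrm{cl}}_{ab}=-n_b\varphi(r_{ab})e^{-\mu r_{ab}} .
\end{equation}
If $\det\Delta^{\mathrm{cl}}$ has a zero in $\Cp$, then there is an unstable formation that consists of $n_a$ agents with polynomial $p_a$ for each $a$.
\end{lemma}

\begin{proof}
Fix a unit vector $w$, and place the agents of cluster $a$ at $s_a+j\varepsilon_lw$, $0\le j<n_a$.
For large $l$ these points are distinct.
Write the characteristic matrix as $\Delta_l=L_l+C_l(\mu)$, where $L_l$ is the undelayed Laplacian of the links inside the clusters.
The matrix $L_l$ is positive semidefinite, and it may be unbounded as $l\to\infty$.

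Inside a cluster, the off-diagonal entries of $C_l$ have the form $g(r)(1-e^{-\mu r})/r$ with $r=j\varepsilon_l$, and they converge to $\gamma\mu$.
The entries between clusters $a$ and $b$ converge to $-\varphi(r_{ab})e^{-\mu r_{ab}}$.
The diagonal entries converge to $p_a+D_a$, where $D_a=\sum_{b\ne a}n_b\varphi(r_{ab})$.
Hence $C_l\to C$ locally uniformly in $\mu$.

Let $\mathcal{X}$ be the space of vectors that are constant on each cluster.
Both $\mathcal X$ and $\mathcal X^\perp$ are invariant under $C(\mu)$.
On $\mathcal X$, in the basis of indicator vectors, $C$ has the matrix $\Delta^{\mathrm{cl}}$.
On the part of $\mathcal X^\perp$ supported in cluster $a$, it is multiplication by $p_a+D_a-\gamma\mu$.

The matrices $T_l=(I+L_l)^{-1}$ are real symmetric and block diagonal with respect to the clusters.
They satisfy $0\le T_l\le I$ and equal the identity on $\mathcal X$.
A subsequence converges to a matrix $T$ with the same properties.
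Along this subsequence,
\[
T_l\Delta_l=I-T_l+T_lC_l\longrightarrow I-T+TC .
\]
The determinant of the limit is $\det\Delta^{\mathrm{cl}}$ times a product of factors $1-t+t(p_a+D_a-\gamma\mu)$ with $t\in[0,1]$.
Each factor is a nonzero polynomial.
By Hurwitz's theorem, $\det\Delta_l$ has a zero in $\Cp$ for some $l$.
\end{proof}

\section{The case of identical agents}\label{sec:identical}

We first fix one mass for all agents and vary only the formation.
This already determines the geometry of the space and the behavior of the law at short distances.

\begin{theorem}\label{thm:identical}
Let $m,h,k>0$, and let $\varphi$ be an interaction law.
Suppose that no formation of system \eqref{eq:model} with $m_1=\dots=m_N=m$ is unstable.
Then the following statements hold.

\textnormal{(i)} The limit $\gamma=\lim_{r\to0}r\varphi(r)$ exists, and $0<\gamma\le h$.

\textnormal{(ii)} The norm is Euclidean.

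\textnormal{(iii)} The dimension satisfies $d\le3$.
\end{theorem}

\begin{proof}
By assumption, $p(\mu)=m\mu^2+h\mu+k$ is admissible.
Put $\gamma=\liminf_{r\to0}g(r)$, so that $\gamma\le h$ by Lemma~\ref{lem:pair}(i).
Choose $\varepsilon_l\downarrow0$ with $g(\varepsilon_l)\to\gamma$.

If all $n_a=2$ and all $p_a$ equal a polynomial $\tilde p$, then \eqref{eq:cl} is twice the characteristic matrix for the polynomial $(\tilde p+\gamma\mu)/2$.
By Lemma~\ref{lem:cluster}, the map $\tilde p\mapsto(\tilde p+\gamma\mu)/2$ therefore preserves admissibility.
Iteration shows that all the polynomials
\begin{equation}\label{eq:renorm}
p^{(n)}(\mu)=2^{-n}m\mu^2+h^{(n)}\mu+2^{-n}k,\qquad h^{(n)}=2^{-n}h+(1-2^{-n})\gamma,
\end{equation}
are admissible.
Lemma~\ref{lem:pair}(i), applied to $p^{(n)}$, gives $\limsup_{r\to0}g(r)\le h^{(n)}$ for every $n$.
Since $h^{(n)}\to\gamma$, the limit of $g$ exists.
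If $\gamma=0$, then $p^{(n)}=2^{-n}p$, which contradicts Lemma~\ref{lem:pair}(ii).
This proves statement (i).

Next, we pass to a scaling limit.
Fix $M>0$ and a formation $s_1,\dots,s_q$, and put $\delta_n=m/(2^n\gamma M)$.
Let $\Delta_n$ be the characteristic matrix of the formation $\delta_ns_1,\dots,\delta_ns_q$ with the polynomial $p^{(n)}$.
As $n\to\infty$,
\[
\frac{\delta_n}{\gamma}\,p^{(n)}\!\left(\frac{\mu}{\delta_n}\right)\to M\mu^2+\mu,\qquad
\frac{\delta_n}{\gamma}\,\varphi(\delta_nr)=\frac{g(\delta_nr)}{\gamma r}\to\frac1r .
\]
Applying Hurwitz's theorem to the determinant of $(\delta_n/\gamma)\Delta_n(\mu/\delta_n)$, we conclude that
\begin{equation}\label{eq:limitadm}
M\mu^2+\mu\ \text{ is admissible for the law }1/r\text{, for every }M>0 .
\end{equation}

We now test \eqref{eq:limitadm} on symmetric formations.
Suppose that a formation carries signs $\sigma_a=\pm1$ such that the list of pairs $(r_{ab},\sigma_a\sigma_b)$, $b\ne a$, is the same for all $a$, up to order.
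We claim that
\begin{equation}\label{eq:Q}
Q(\omega):=1+\sum_{b\ne a}\sigma_a\sigma_b\sinc(\omega r_{ab})\ge0\qquad\text{for all }\omega>0 .
\end{equation}
Indeed, the sign vector is a null vector of the characteristic matrix in \eqref{eq:limitadm} whenever $M\mu^2+\mu+F(\mu)=0$, where
\[
F(\mu)=\sum_{b\ne a}\frac{1-\sigma_a\sigma_be^{-\mu r_{ab}}}{r_{ab}} .
\]
On $\Cp$, the function $F$ is bounded and has nonnegative real part.
Consider $W(\mu)=(\mu+F(\mu))/\mu^2$ on the sector
\begin{equation}\label{eq:sector}
\Sigma=\{\mu\ne0:\ \pi/4<\arg\mu<\pi/2\}.
\end{equation}
We have $\Im W(\ii\omega)=-Q(\omega)/\omega$.
If $Q(\omega)<0$, then $\Im W>0$ at the points of $\Sigma$ near $\ii\omega$.
On the other hand, $W=1/\mu+\mathcal O(|\mu|^{-2})$, so $\Im W(te^{\ii\pi/3})<0$ for large $t$.
Since $\Sigma$ is connected, $M:=-W(\mu_0)$ is real for some $\mu_0\in\Sigma$.
Taking real parts in $M\mu_0^2=-\mu_0-F(\mu_0)$ and using $\Re(\mu_0^2)<0$, we find $M>0$.
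This contradicts \eqref{eq:limitadm}, and \eqref{eq:Q} follows.

If the norm is not Euclidean, (F5) provides unit vectors $u,v$ with $\|u+v\|^2+\|u-v\|^2<4$.
In particular, $u\ne\pm v$.
The formation $u,-u,v,-v$ with the signs $+,+,-,-$ has the required symmetry, and
\begin{align*}
Q(\omega)&=1+\sinc(2\omega)-\sinc(\omega\|u+v\|)-\sinc(\omega\|u-v\|)\\
&=\frac{\omega^2}6\bigl(\|u+v\|^2+\|u-v\|^2-4\bigr)+\mathcal O(\omega^4).
\end{align*}
This is negative for small $\omega$, which proves statement (ii).

Finally, let the norm be Euclidean and $d\ge4$.
Take the eight points $\pm u_1,\dots,\pm u_4$, where the $u_j$ are orthonormal, with all signs positive.
Then $Q(\omega)=1+6\sinc(\sqrt2\,\omega)+\sinc(2\omega)$.
For $\sqrt2\,\omega=3\pi/2$ we obtain
\[
Q(\omega)\le1-\frac4\pi+\frac{\sqrt2}{3\pi}=\frac{3\pi+\sqrt2-12}{3\pi}<0 .
\]
This proves statement (iii).
\end{proof}

\section{Stability of all formations}\label{sec:all}

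\subsection{Classification of the interaction laws}

We now allow the agents to have different masses, while all of them use the same feedback gains.
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $h,k>0$, and let $\varphi$ be an interaction law on the normed space $\R^d$.
The following statements about system \eqref{eq:model} are equivalent.

\textnormal{(i)} Every formation is stable for every choice of masses $m_i>0$.

\textnormal{(ii)} No formation is unstable for any choice of masses $m_i>0$.

\textnormal{(iii)} The norm is Euclidean, $d\le3$, and $\varphi(r)=g(r)/r$, where $g$ is continuous on $[0,\infty)$, positive definite on $\R^d$, and satisfies $g(0)\le h$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

\emph{Step 1: (iii) implies (i).}
We embed $\R^d$ isometrically in $\R^3$.
The matrix $G=[g(r_{ij})]$ is positive semidefinite, with diagonal entries $\gamma:=g(0)>0$.
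Let $L$ be the Laplacian with weights $\varphi(r_{ij})$.
By (F2), we have $\langle e^{-\mu|\zeta\cdot x|}\rangle=(1-e^{-\mu|x|})/(\mu|x|)$ for $\mu\neq0$ and $x\ne0$.
Therefore
\begin{equation}\label{eq:decomp}
\Delta(\mu)=\mu^2\diag(m_i)+kI+L+\mu\bigl[(h-\gamma)I+K(\mu)\bigr],\qquad
K_{ij}(\mu)=G_{ij}\bigl\langle e^{-\mu|\zeta\cdot(s_i-s_j)|}\bigr\rangle .
\end{equation}

The matrix $K$ is complex symmetric, so its Hermitian part is its entrywise real part.
For $\mu=\beta+\ii\omega$ with $\beta\ge0$, the function $\Re\, e^{-\mu|z|}=e^{-\beta|z|}\cos(\omega z)$ is positive definite on the line.
By (F1), $\Re K(\mu)$ is positive semidefinite.
For $\beta=0$ and $\omega\ne0$, the matrix $\Re K=[G_{ij}\sinc(\omega r_{ij})]$ is positive definite by (F1) and (F3).

Let $x\ne0$, $\beta\ge0$, and $\mu\ne0$. Then
\[
\Re\frac{x^*\Delta(\mu)x}{\mu}
=\beta\sum_im_i|x_i|^2+\frac{\beta}{|\mu|^2}\,x^*(kI+L)x+(h-\gamma)|x|^2+x^*\bigl(\Re K(\mu)\bigr)x .
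\]
All terms on the right are nonnegative.
The first is positive if $\beta>0$, and the last is positive if $\beta=0$.
Hence $\Delta(\mu)$ is invertible.
The matrix $\Delta(0)=kI+L$ is invertible as well, and (i) follows.

\emph{Step 2: (ii) implies (iii).}
By Theorem~\ref{thm:identical}, the norm is Euclidean, $d\le3$, and $g$ extends continuously to zero with $\gamma=g(0)\in(0,h]$.
Suppose that $g$ is not positive definite.
Then there are a formation $s_1,\dots,s_q$ and nonzero real numbers $x_a$ with $\sum_{a,b}g(r_{ab})x_ax_b<0$.
For some small $\omega>0$, we still have
\begin{equation}\label{eq:neg}
\sum_{a,b}g(r_{ab})\sinc(\omega r_{ab})\,x_ax_b<0 .
\end{equation}

Let $\sigma_a$ be the sign of $x_a$.
Define a complex symmetric matrix $Z(\mu)$ and a real symmetric matrix $H(\mu)$ by
\[
Z_{aa}=\gamma\mu,\qquad Z_{ab}=\varphi(r_{ab})\bigl(1-\sigma_a\sigma_be^{-\mu r_{ab}}\bigr),\qquad H_{ab}=-\Im\frac{Z_{ab}}{\mu^2},
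\]
where the last formula includes $a=b$. Put
\[
f(\mu)=\min\Bigl\{\nu^TH(\mu)\nu:\ \nu_a\ge0,\ \sum_a\nu_a=1\Bigr\}.
\]
The function $f$ is continuous for $\mu\ne0$.
Since $H_{ab}(\ii\omega)=\sigma_a\sigma_bg(r_{ab})\sinc(\omega r_{ab})/\omega$, inequality \eqref{eq:neg} with $\nu_a$ proportional to $|x_a|$ gives $f(\ii\omega)<0$.
For large $t$, we have $H(te^{\ii\pi/3})=\gamma t^{-1}\sin(\pi/3)I+\mathcal O(t^{-2})$, and so $f(te^{\ii\pi/3})>0$.
Hence $f(\mu_0)=0$ for some $\mu_0$ in the sector $\Sigma$ of \eqref{eq:sector}.

Let $\nu$ be a minimizer at $\mu_0$, and delete the points with $\nu_a=0$.
By the Lagrange multiplier rule, the numbers $(H(\mu_0)\nu)_a$ are equal for all remaining $a$.
Their common value is $\nu^TH(\mu_0)\nu=0$.
Thus the numbers
\[
M_a:=-\frac{(Z(\mu_0)\nu)_a}{\mu_0^2}
\]
are real.
They are positive, because $\Re(Z(\mu_0)\nu)_a\ge\gamma\nu_a\Re\mu_0>0$ and $\Re(\mu_0^2)<0$.
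The identities $M_a\mu_0^2+(Z(\mu_0)\nu)_a=0$ state that the sign vector $(\sigma_a)$ is a null vector of $\Delta^\infty(\mu_0)$, where
\[
\Delta^\infty_{aa}=M_a\mu^2+\gamma\nu_a\mu+\sum_{b\ne a}\nu_b\varphi(r_{ab}),\qquad
\Delta^\infty_{ab}=-\nu_b\varphi(r_{ab})e^{-\mu r_{ab}} .
\]

It remains to realize $\Delta^\infty$ by actual agents.
For $t>0$, take $n_a=\lceil t\nu_a\rceil$ and $p_a=tM_a\mu^2+h\mu+k$ in \eqref{eq:cl}.
Then $t^{-1}\Delta^{\mathrm{cl}}\to\Delta^\infty$ locally uniformly as $t\to\infty$.
By Hurwitz's theorem, $\det\Delta^{\mathrm{cl}}$ has a zero in $\Cp$ for large $t$.
Lemma~\ref{lem:cluster} applies, since $g(r)\to\gamma$ as $r\to0$.
It yields an unstable formation, contrary to (ii).
This completes the proof.
\end{proof}

\subsection{Examples}

In the first three examples, the norm is Euclidean, $d\le3$, and $\kappa,\ell>0$.

\emph{Example 1}: Among the power laws $\kappa r^{-\alpha}$, $\alpha\in\R$, only $\kappa/r$ can stabilize all formations, and it does so if and only if $\kappa\le h$.
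By Theorem~\ref{thm:identical}, this criterion is also exact for identical agents of any fixed mass.

\emph{Example 2}: The screened law $\kappa e^{-r/\ell}/r$ and the finite-range law $\kappa(1-r/\ell)_+^2/r$ stabilize all formations when $\kappa\le h$.
By (F4), the law $\kappa(1-r/\ell)_+/r$ with $\kappa\le h$ stabilizes all formations on a line.
In the plane it fails for some formation and some masses, whatever the value of $h$.

\emph{Example 3}: Every bounded law destabilizes some formation of identical agents.
This includes constant weights, Gaussian weights, and the regularized law $\kappa/(r+\ell)$.

\emph{Example 4}: If signals in the plane travel along a rectangular grid, the travel time is the $\ell^1$ norm.
In this case every interaction law destabilizes some formation of identical agents.

\begin{remark}
Suppose that the formation moves with a constant velocity $u$, $|u|<1$, through a medium with unit signal speed.
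The travel time from $j$ to $i$ solves $\tau=|x+u\tau|$, where $x=s_i-s_j$. Hence
\[
\tau=\|x\|_u+\frac{u\cdot x}{1-|u|^2},\qquad
\|x\|_u=\frac{\sqrt{(u\cdot x)^2+(1-|u|^2)|x|^2}}{1-|u|^2}.
\]
Conjugating $\Delta(\mu)$ by a diagonal matrix removes the linear term; this is the componentwise time shift of \cite{LPK}.
The norm $\|\cdot\|_u$ is Euclidean.
Theorem~\ref{thm:main} therefore applies when the weights are functions of $\|x\|_u$, which is half of the round-trip time.
\end{remark}

\subsection{Formations with a minimal distance}

The unstable formations constructed above contain tight clusters.
We now exclude these and ask how slowly the interaction may decay.
A formation is called \emph{$\rho$-separated} if $r_{ij}\ge\rho$ for all $i\ne j$.

\begin{theorem}\label{thm:separated}
Let the norm be Euclidean and $d\le3$. Let $\varphi(r)=\kappa r^{-\alpha}$, where $\kappa,\alpha>0$, and let $\rho>0$.

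\textnormal{(i)} If $\alpha\ge1$ and
\[
h\ge\tfrac12\alpha(\alpha+1)\,\kappa\rho^{1-\alpha},
\]
then every $\rho$-separated formation is stable for all masses and all $k>0$.

\textnormal{(ii)} If $\alpha<1$, then for all $m,h,k>0$ there is an unstable $\rho$-separated formation of identical agents of mass $m$ on a line.
\end{theorem}

\begin{proof}
For $\alpha=1$, statement (i) is contained in Theorem~\ref{thm:main}.
For $\alpha>1$, define
\[
\tilde g(r)=\frac{\kappa(\alpha-1)\alpha(\alpha+1)}2\int_\rho^\infty(t-r)_+^2\,t^{-\alpha-2}\,dt .
\]
This function is continuous and nonnegative, and it is positive definite on $\R^3$ by (F4).
Evaluating the integral gives $\tilde g(r)=\kappa r^{1-\alpha}$ for $r\ge\rho$, and $\tilde g(0)=\frac12\alpha(\alpha+1)\kappa\rho^{1-\alpha}$.
On $\rho$-separated formations, the laws $\varphi$ and $\tilde g(r)/r$ define the same system.
Theorem~\ref{thm:main} now proves statement (i).

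Let $0<\alpha<1$ and $p(\mu)=m\mu^2+h\mu+k$.
Fix $\omega>0$ with $m\omega^2>k$.
Since $\Re\, p(\ii\omega)<0$ and $\Im\, p(\ii\omega)\ne0$, we can choose $a>0$ so large that $0<|p(\ii\omega)+a|<a$.
Then there is a point $z_0\in\Cp$ with
\begin{equation}\label{eq:z0}
p(\ii\omega)+a+ae^{-z_0}=0 .
\end{equation}

Let $\ell\ge\rho$ be an integer multiple of $2\pi/\omega$.
Let $\Lambda_n$ be integer multiples of $\ell$ with $n\kappa\Lambda_n^{-\alpha}\to a$.
Then $\Lambda_n$ is of order $n^{1/\alpha}$.
Since $1/\alpha>2-\alpha>1$, we have
\begin{equation}\label{eq:scales}
n/\Lambda_n\to0,\qquad n^{2-\alpha}/\Lambda_n\to0 .
\end{equation}
Place two groups of $n$ agents at the points $j\ell$ and $\Lambda_n+j\ell$, $0\le j<n$, of a line.
For large $n$ this formation is $\rho$-separated.
Moreover, $e^{-\ii\omega r_{ij}}=1$ for all pairs.

Substitute $\mu=\ii\omega+z/\Lambda_n$, and write $\Delta=L_n+C_n(z)$, where $L_n$ is the undelayed Laplacian of the links inside the two groups.
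The following estimates are uniform for bounded $z$ and over all entries.
By \eqref{eq:scales}, the diagonal entries of $C_n$ are $p(\ii\omega)+a+o(1)$, and the entries between the groups are $-(ae^{-z}+o(1))/n$.
The off-diagonal entries inside a group are
\[
\varphi(r)\bigl(1-e^{-zr/\Lambda_n}\bigr)=\mathcal O\bigl(n^{1-\alpha}/\Lambda_n\bigr),
\]
so their absolute row and column sums tend to zero.
Hence, in the operator norm,
\[
C_n(z)=(p(\ii\omega)+a)I-\frac{ae^{-z}}n\begin{bmatrix}0&J\\J&0\end{bmatrix}+o(1),
\]
where $J$ is the $n\times n$ matrix of ones.

Let $\mathcal X$ be the two-dimensional space of vectors that are constant on each group.
The matrix $L_n$ vanishes on $\mathcal X$.
On $\mathcal X^\perp$ it is bounded below by $n\varphi(n\ell)=\kappa\ell^{-\alpha}n^{1-\alpha}$, which tends to infinity.
Since $C_n$ is bounded, the $\mathcal X^\perp$ block of $\Delta$ is invertible for large $n$, and the norm of its inverse tends to zero.
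The Schur complement on $\mathcal X$ is therefore analytic in $z$ on any given disc for large $n$, and it converges there uniformly to
\[
\begin{bmatrix}p(\ii\omega)+a&-ae^{-z}\\-ae^{-z}&p(\ii\omega)+a\end{bmatrix}.
\]
The determinant of this matrix is not identically zero, and it vanishes at $z_0$ by \eqref{eq:z0}.
By Hurwitz's theorem, $\Delta$ is singular at points $\ii\omega+z_n/\Lambda_n$ with $z_n\to z_0$.
These points lie in $\Cp$ for large $n$, which proves statement (ii).
\end{proof}

\subsection{Nonlinear agents and disturbances}

The sufficiency part of Theorem~\ref{thm:main} has a counterpart in the time domain, which does not require linearity.
Let $s_1,\dots,s_N$ be a formation in Euclidean $\R^3$, and let $r_{\max}=\max r_{ij}$.
Agent $i$ has a state $x_i\in\R^n$ and broadcasts the signal $q_i=S_i(x_i)\in\R^l$.
We consider
\begin{equation}\label{eq:nl}
\begin{aligned}
m_i\ddot x_i+h\dot x_i+\nabla V_i(x_i)={}&\sum_{j\ne i}\frac{G_{ij}}{r_{ij}}\,DS_i(x_i)^T\bigl[q_j(t-r_{ij})-q_i(t)\bigr]\\
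&+\sum_{j\ne i}b_{ij}\bigl[\dot x_j(t-r_{ij})-\dot x_i(t)\bigr]+f_i(t).
\end{aligned}
\end{equation}
Here $m_i>0$, the functions $V_i$ and $S_i$ are of class $C^2$, the force $f$ is continuous, and $b_{ij}=b_{ji}\ge0$ are optional velocity couplings.
The initial histories are of class $C^1$ on $[-r_{\max},0]$.
For a real symmetric matrix $G$, the undelayed system has the potential
\[
\mathcal V(x)=\sum_iV_i(x_i)+\frac12\sum_{i<j}\frac{G_{ij}}{r_{ij}}\,\bigl|S_i(x_i)-S_j(x_j)\bigr|^2 .
\]

\begin{theorem}\label{thm:nonlinear}
Assume that $G$ is real symmetric and positive semidefinite, that $\|DS_i\|\le1$ everywhere, and that $\mathcal V$ is bounded below.
Let $h\ge G_{ii}+\eta$ for all $i$, with some $\eta>0$.

\textnormal{(i)} Every solution of \eqref{eq:nl} exists for all $t\ge0$, and for all $T>0$
\[
\eta^2\int_0^T|\dot x|^2dt\le2\eta\,\bigl(E(0)-\inf\mathcal V\bigr)+\int_0^T|f|^2dt .
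\]
The number $E(0)$ depends only on the initial history, and it equals $\mathcal V(x(0))$ if this history is constant.

\textnormal{(ii)} Let $f=0$, and suppose that the $V_i$, the $S_i$, and their derivatives up to second order are bounded along the solution.
Then $\dot x(t)\to0$ and $\nabla\mathcal V(x(t))\to0$ as $t\to\infty$.
The boundedness assumption holds for every solution if $\mathcal V(x)\to\infty$ as $|x|\to\infty$.
\end{theorem}

\begin{proof}
We begin with an energy inequality on a line, in the spirit of the wave variables used in teleoperation \cite{AS}.
Let $z_1<\dots<z_N$, and let $u_1,\dots,u_N$ be continuous scalar functions of time.
Define the waves that leave site $i$ to the right and to the left by
\[
A_i(t)=\sum_{j\le i}u_j(t-z_i+z_j),\qquad B_i(t)=\sum_{j\ge i}u_j(t-z_j+z_i).
\]
With $d_i=z_{i+1}-z_i$, put
\[
w(t)=\frac12\sum_{i<N}\int_{t-d_i}^t\bigl(A_i^2+B_{i+1}^2\bigr)\,dt'\ \ge0 .
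\]
We have $A_i(t-d_i)=A_{i+1}(t)-u_{i+1}(t)$ and $B_{i+1}(t-d_i)=B_i(t)-u_i(t)$.
Also, $A_1=u_1$ and $B_N=u_N$. Therefore
\begin{equation}\label{eq:line}
\begin{aligned}
\dot w&=\frac12\sum_{i}\bigl[A_i^2-(A_i-u_i)^2+B_i^2-(B_i-u_i)^2\bigr]-\frac12\bigl(A_N^2+B_1^2\bigr)\\
&\le\sum_iu_i\,(A_i+B_i-u_i)=\sum_{i,j}u_i(t)\,u_j(t-|z_i-z_j|).
\end{aligned}
\end{equation}

Now let $v_i=\dot q_i$, and factor $G_{ij}=\sum_\lambda c_i^\lambda c_j^\lambda$ with real numbers $c_i^\lambda$.
For almost every unit vector $\zeta$, the projections $z_i=\zeta\cdot s_i$ are distinct, and we may order them.
Apply \eqref{eq:line} to each component of $u_i=c_i^\lambda v_i$.
Then sum over the components and over $\lambda$, and average over $\zeta$.
By (F2), we obtain a function $W(t)\ge0$ with
\begin{equation}\label{eq:W}
\dot W\le\sum_iG_{ii}|v_i|^2+\sum_{i\ne j}\frac{G_{ij}}{r_{ij}}\,v_i(t)\cdot\int_0^{r_{ij}}v_j(t-t')\,dt' .
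\end{equation}
The value $W(t)$ is a quadratic functional of the restriction of $v$ to $[t-r_{\max},t]$.

Define the energy
\[
E=\frac12\sum_im_i|\dot x_i|^2+\mathcal V(x)+W+\frac12\sum_{i\ne j}b_{ij}\int_{t-r_{ij}}^t|\dot x_j|^2dt' .
\]
Insert $q_j(t-r_{ij})=q_j(t)-\int_0^{r_{ij}}v_j(t-t')\,dt'$ into \eqref{eq:nl}, multiply by $\dot x_i$, and sum over $i$.
The resulting memory term cancels the last sum in \eqref{eq:W}.
By the symmetry of $b_{ij}$ and $r_{ij}$, the velocity couplings and the last term of $E$ together contribute
\[
-\frac12\sum_{i\ne j}b_{ij}\,\bigl|\dot x_i(t)-\dot x_j(t-r_{ij})\bigr|^2\le0
\]
to $\dot E$. Since $|v_i|\le|\dot x_i|$, we arrive at
\[
\dot E\le-\eta|\dot x|^2+f\cdot\dot x\le-\frac\eta2|\dot x|^2+\frac1{2\eta}|f|^2 .
\]
As $\mathcal V$ is bounded below, $\dot x$ is bounded on finite time intervals, so the solution is global.
Integration proves statement (i).

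Under the assumptions of (ii), $\dot x$ is bounded and square integrable, and $\ddot x$ is bounded by \eqref{eq:nl}.
Hence $\dot x\to0$.
Equation \eqref{eq:nl} then gives $m_i\ddot x_i+\nabla_{x_i}\mathcal V(x(t))\to0$.
Integrating over $[t,t+1]$, we see that the mean of $\nabla\mathcal V(x)$ over this interval tends to zero.
The time derivative of $\nabla\mathcal V(x(t))$ tends to zero as well, so $\nabla\mathcal V(x(t))\to0$.
If $\mathcal V$ is coercive, then the inequality $\mathcal V(x(t))\le E(0)$ bounds $x(t)$.
This proves statement (ii).
\end{proof}

System \eqref{eq:model} is the case $S_i(x)=x$, $V_i(x)=k|x|^2/2$, $G_{ij}=g(r_{ij})$, $b_{ij}=0$.
For the laws of Theorem~\ref{thm:main} with $g(0)<h$, the $L^2$ gain from forces to velocity errors is thus at most $1/(h-g(0))$.
This bound does not depend on the formation, its size, or the masses.
The choice $S_i(\theta)=(\cos\theta,\sin\theta)$, $V_i=0$ gives delayed Kuramoto oscillators with inertia and zero natural frequencies.
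Under the assumptions of the theorem and without forcing, all their solutions approach the set of equilibria on the torus.

\subsection{Comparison with other protocols}\label{sec:other}

\begin{remark}[Delay in the agent's own state]
Suppose that $e_i(t)$ in the coupling term of \eqref{eq:model} is replaced by $e_i(t-r_{ij})$, as in the delayed part of the protocol in \cite{Source}.
Then every interaction law destabilizes some formation of identical agents, for all $m,h,k>0$.

To see this, suppose that $p$ is admissible for this protocol, and replace each agent by a pair at distance $\varepsilon$.
In the notation of Lemma~\ref{lem:cluster}, the links inside the pairs contribute $0$ on $\mathcal X$ and $2\varphi(\varepsilon)e^{-\mu\varepsilon}I$ on $\mathcal X^\perp$.
Divide the $\mathcal X^\perp$ rows by $1+\varphi(\varepsilon)$, and let $\varepsilon\to0$ along a sequence with $1/(1+\varphi(\varepsilon))\to t$.
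The limit is block diagonal.
Its $\mathcal X$ block is twice the characteristic matrix for $p/2$.
Its other block is diagonal, with entries $2(1-t)+t(p+D_a(\mu))$, where $D_a$ is bounded on $\Cp$.
These entries do not vanish identically, so Hurwitz's theorem shows that $p/2$ is admissible.
By induction, so is $2^{-n}p$ for every $n$.

For two agents, this excludes roots in $\Cp$ of $p(\mu)+ae^{-\mu r}$ with $a=2^{n+1}\varphi(r)$.
However, an imaginary root occurs for some $a>0$, because the argument of $p(\ii\omega)e^{\ii\omega r}$ is unbounded.
The crossing argument of Lemma~\ref{lem:pair}, with $r$ in place of $r/2$, then gives a root in $\Cp$ for all larger $a$.
\end{remark}

\begin{remark}[Transmitted velocities]
Our necessary conditions concern position coupling.
Suppose instead that the agents couple the combinations $e_j+\theta\dot e_j$, with $\theta h\ge\max_im_i$.
Then $p_i(\mu)/(1+\theta\mu)$ has positive real part for $\Re\mu\ge0$.
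Diagonal dominance gives stability for all nonnegative weights and all delays (cf.\ \cite{MPA}).

This alternative needs a bound on the masses.
Consider position and velocity weights $\varphi,\psi\ge0$ that are continuous on $[0,\infty)$, and let $\varphi(r)>0$ for some $r>0$.
Two groups of $n$ coincident agents at distance $r$ have a mode with
\[
p(\mu)+n\bigl(\varphi(r)+\psi(r)\mu\bigr)\bigl(1+e^{-\mu r}\bigr)=0 .
\]
With $\omega=\pi/r$, this equation has the root
\[
\mu=\ii\omega-\frac{p(\ii\omega)}{nr\,(\varphi(r)+\ii\omega\psi(r))}+\mathcal O(n^{-2}).
\]
The root lies in $\Cp$ for large $n$ as soon as $(m\omega^2-k)\varphi(r)>h\omega^2\psi(r)$, which holds for large $m$.
By continuity, it stays in $\Cp$ when the agents are moved slightly apart.
Thus no such pair of laws stabilizes all formations for all masses.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have classified the continuous nonnegative position couplings that stabilize all formations of inertial agents of arbitrary masses, when the delays equal the nominal distances.
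Nonzero laws of this kind exist only in Euclidean spaces of dimension at most three.
They are the inverse-distance law multiplied by a radial positive definite function that is bounded by the damping.
For such laws, the delayed links taken together carry energy away as a wave field does, although a single link can inject energy.
This is why the required damping does not grow with the number of agents.
For separated formations with power-law weights in these spaces, the same mechanism works down to the decay exponent one, and no further.

Several questions remain open.
For identical agents of one fixed mass, Theorem~\ref{thm:identical} gives necessary conditions and Theorem~\ref{thm:main} gives sufficient ones.
They agree for power laws, but we have not determined the exact class in general.
We have also not classified singular position laws combined with velocity coupling.
Finally, all delays in this work are constant.
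It would be of interest to know whether the energy of Theorem~\ref{thm:nonlinear} has an analogue when the delays follow the actual positions of the agents during large maneuvers.

\end{document}
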